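# Exact inverse optimal control for discrete-time nonlinear stochastic systems from finitely many demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal control (IOC) asks which cost function explains an expert's decisions. For discounted nonlinear stochastic systems, Wang, Zhang and Ringh proposed a convex estimator whose optimality residual vanishes in an iterated limit, the outermost being the number $M$ of demonstrations. In this paper, we show that this limit can often be removed altogether. Our estimator is a sequence of finite linear programs, and one state-action pair per demonstration is enough. Under the original assumptions, it converges to a single cost, and its optimal controllers become optimal for the true cost, even when that cost is not identifiable. For models that are smooth in the control, a first-order condition makes the recovery exact at finite $M$, with probability $1-Ce^{-cM}$. This condition holds for every unsaturated expert with quadratic growth, and generically in two broader settings. Moreover, when the information comes from the expert's switching surfaces, the parameter error is of order $M^{-1}$ and, for almost every cost, the residual is of order $M^{-2}$. Finally, we show that both orders are optimal, and that the earlier program has minimizers with error of order $M^{-1/n_x}$ on a system where ours is exact.

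## 1 Introduction

An optimal controller is only as good as the cost it minimizes, and good behaviour is often easier to demonstrate than to encode in a cost. IOC uses the demonstrations to infer the cost, usually as a linear combination of known features. For nonlinear stochastic systems this is difficult, because the optimality conditions involve a value function that depends nonlinearly on the unknown weights.

Wang, Zhang and Ringh [19] obtain a convex problem by treating the value function as a second, free unknown. Their main result [19, Thm. 4.2] states that the expert's expected Bellman residual under the estimate tends to zero when two polynomial degrees, and then $M$, tend to infinity. However, a free value function can bend between the observed states, so a problem with finitely many unknown weights acquires a nonparametric error. Our aim is to remove this error while solving only convex programs.

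### 1.1 Related works

The occupation-measure approach to IOC goes back to Pauwels, Henrion and Lasserre [15]. Kamoutsi et al. [10] give sample bounds for approximate solutions in continuous Markov decision processes, and [18] extends the consistency theorem of [19] to weak Feller kernels and noisy observations. These results do not give exact recovery from a finite sample. For deterministic systems, exact recovery under rank conditions is known [9, 13]. There the costate can be propagated along the observed trajectory, whereas process noise makes each decision depend on the value function at unobserved states.

On the statistical side, Fatemi et al. [6] prove tight $O(n_\ell/M)$ bounds for static inverse optimization with $n_\ell$ weights, and Schlaginhaufen and Kamgarpour [16] obtain fast rates for entropy-regularized models. That thresholds can be estimated at rate $1/M$ is classical [3].

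Our construction borrows three ideas. First, optimality of a known policy is a linear condition on the weights [14], into which an estimated policy can be substituted [2, 8]. Second, such two-step estimators can be improved by iteration [1, 11]. Third, a cost should be selected from the interior of the feasible set [6, 20]; for finite models, [12, App. E] shows that relative-interior rewards expose the expert's face of the occupation polytope. What we add is a contraction argument for deterministic experts on continuous spaces, in which one fixed data set is reused until the nonparametric error has disappeared.

### 1.2 The contributions

We construct one estimator and prove the following about it.

i. Under exactly the assumptions of [19], it is consistent uniformly in the level of approximation, with a finite-sample bound. In addition, the weights converge, and every optimal controller for the estimated cost is asymptotically optimal for the true cost.

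ii. Under smoothness in the control and a first-order condition, it is exact at a finite sample size. Neither identifiability nor continuity of the expert's policy is required.

iii. If switching surfaces are needed to determine the cost, the parameter error is $O(M^{-1})$ in probability, and the residual is $O(M^{-2})$ for almost every cost. Neither order can be improved.

Sec. 2 formulates the problem and Sec. 3 constructs the estimator. The main theorem is proved in Sec. 4, and Sec. 5 gives classes of systems that satisfy its hypotheses. Sec. 6 contains the lower bounds, and Sec. 7 concludes.

*Notation:* Weights are measured in the $\ell_1$-norm $|\cdot|$, and states and actions in the Euclidean norm $\|\cdot\|$. We write $\|f\|_\infty$ for the supremum norm, $\mathrm{Lip}(f)$ for the Lipschitz constant, and $\mathrm{Lip}_a(f):=\sup_x\mathrm{Lip}(f(x,\cdot))$. For vector-valued $f$, these are maxima over the components. The derivative in the $i$-th action coordinate is $\partial_i$. Unmarked integrals are with respect to Lebesgue measure, $\mathrm{Leb}$. The positive constants $c,C$ may change from line to line. They may depend on the problem instance, but not on the data, on $M$, or on the iteration index $k$.

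## 2 Problem formulation

Consider a Markov control model with state set $X\subset\mathbb R^{n_x}$, action set $A\subset\mathbb R^{n_a}$, transition kernel $Q$ and discount factor $\alpha\in(0,1)$. Let $\mathbb K:=X\times A$ and $q^*V(\eta):=\int V(y)Q(\mathrm dy|\eta)$ for $\eta\in\mathbb K$. The expert minimizes

$$\mathbb E\sum_{t=1}^\infty\alpha^{t-1}\,\bar\theta^T\varphi(x_t,a_t),\qquad x_1\sim\mu_1, \tag{1}$$

where $\bar\theta\in\mathbb R^{n_\ell}$ is unknown. Let $V_\theta$ be the optimal value function for the running cost $\theta^T\varphi$, and put

$$H_\theta:=\theta^T\varphi+\alpha q^*V_\theta,\qquad \psi_\theta(x,a):=H_\theta(x,a)-V_\theta(x).$$

The next three assumptions are those of [19], with $\beta$ its bound on the weights.

**Assumption 2.1 (Model).** $X$ and $A$ are compact boxes with nonempty interior. The features $\varphi$ are known and Lipschitz. The kernel $Q$ is known and Lipschitz in total variation: $\mathrm{Lip}(q^*V)\le L_Q\|V\|_\infty$ for every bounded Borel $V$.

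**Assumption 2.2 (Demonstrations).** The support of $\mu_1$ is $X$. We observe $M$ independent trajectories of length $N\ge1$, generated by a deterministic stationary policy $\bar\pi$ that minimizes (1).

**Assumption 2.3 (Normalization).** $\int_{\mathbb K}\psi_{\bar\theta}\ge1$, and a number $\beta>|\bar\theta|$ is given.

We recall some facts from dynamic programming [7, Chap. 4]. The function $V_\theta$ is the unique bounded solution of the Bellman equation, so $\min_a\psi_\theta(x,a)=0$. A Borel policy $\pi$ is called $\theta$-*greedy* if $\psi_\theta(x,\pi(x))=0$ for all $x$. Such policies exist and are optimal. For a stationary policy $\pi$, let $R^\pi(x):=\mathbb E^\pi_x\sum_t\alpha^{t-1}\varphi(x_t,a_t)$ and $\Phi^\pi:=\varphi+\alpha q^*R^\pi$. Then

$$\theta^TR^\pi(x)-V_\theta(x)=\mathbb E^\pi_x\sum_{t=1}^\infty\alpha^{t-1}\psi_\theta(x_t,a_t). \tag{2}$$

Hence $V_\theta=\min_\pi\theta^TR^\pi$ and $H_\theta=\min_\pi\theta^T\Phi^\pi$ are concave and positively homogeneous in $\theta$. With $B:=\|\varphi\|_\infty/(1-\alpha)$ and $L:=\mathrm{Lip}(\varphi)+L_QB$, it follows that

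$$\begin{gathered}\|V_\theta-V_{\theta'}\|_\infty,\ \|H_\theta-H_{\theta'}\|_\infty\le B|\theta-\theta'|,\\ \mathrm{Lip}(H_\theta-H_{\theta'})\le L|\theta-\theta'|,\qquad \mathrm{Lip}(V_\theta)\le L|\theta|,\qquad\mathrm{Lip}(\Phi^\pi)\le L.\end{gathered} \tag{3}$$

Let $\hat\mu$ be the sum of the laws of the expert's first $N$ state-action pairs, and let $\Gamma$ be its support. The set $\Gamma$ is compact and projects onto $X$. We fix a Borel policy $\pi^\circ$ whose graph lies in $\Gamma$, for instance the lexicographically smallest one. The costs that explain the expert form the cone

$$\mathcal C:=\{\theta:\ \psi_\theta=0\text{ on }\Gamma\},$$

which contains $\bar\theta$ by (2). We measure the error of an estimate by

$$d(\theta):=\min_{\theta'\in\mathcal C}|\theta-\theta'|,\qquad \mathrm{Res}(\theta):=\langle\psi_\theta,\hat\mu\rangle,\qquad \mathrm{Gap}(\theta):=\sup_{\pi\ \theta\text{-greedy}}\|\bar\theta^TR^\pi-V_{\bar\theta}\|_\infty .$$

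Here Res is the quantity in [19, Thm. 4.2], evaluated at $(\theta,V_\theta)$. Gap is the true loss from controlling the plant with the estimated cost. It can be positive even when Res is zero, for instance if $\theta$ puts no weight on one of the actuators.

**Problem 2.4.** Using only finite convex programs, estimate a $\theta$ with $\int\psi_\theta\ge1$ for which all three errors are small, and zero if possible.

The following assumption is used only for the faster rates.

**Assumption 2.5 (Regularity).**

(a) There is $L_2$ such that, for every $x$, the components of $\varphi(x,\cdot)$ and the functions $q^*V(x,\cdot)$ with $\|V\|_\infty\le1$ have $L_2$-Lipschitz gradients on $A$.

(b) For every $\eta\in\mathbb K$, the map $\theta\mapsto H_\theta(\eta)$ is differentiable at $\bar\theta$. Its gradient is denoted by $\Phi(\eta)$.

Part (a) holds if the features and a Lebesgue density of $Q$ have bounded second derivatives in $a$. Part (b) holds for almost every $\bar\theta$ (Proposition 5.1). Since $\theta^T\Phi^{\pi^\circ}\ge H_\theta$, with equality for $\theta\in\mathcal C$, part (b) gives

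$$\Phi=\Phi^{\pi^\circ},\qquad H_\theta=\theta^T\Phi\quad\text{for all }\theta\in\mathcal C. \tag{4}$$

An expert reveals linear equations for the weights in two ways. At an unsaturated control a derivative vanishes, and at a switch two actions are equally good. Call $a$ an *essential value* of $\bar\pi$ at $x$ if $\{y:\|y-x\|<\kappa,\ \|\bar\pi(y)-a\|<\kappa\}$ has positive Lebesgue measure for every $\kappa>0$. Call $x$ a *switching state* if it has exactly two essential values. Define

$$\begin{aligned}\mathcal G_0&:=\{\pm\partial_i\Phi(x,a):\ (x,a)\in\Gamma,\text{ coordinate }i\text{ of }a\text{ is strictly between its bounds}\},\\ \mathcal G_1&:=\{\Phi(x,a)-\Phi(x,b):\ x\text{ is a switching state with essential values }a\ne b\}.\end{aligned}$$

By (4), $\mathcal G_0\perp\mathcal C$. If $\mu_1\ge c\,\mathrm{Leb}$, then essential values give points of $\Gamma$, so $\mathcal G_1\perp\mathcal C$ as well. The following conditions say that $\mathcal C$ satisfies no further linear equations.

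- **(S)** $\mathrm{span}\,\mathcal G_0=\mathcal C^\perp$.
- **(W)** $\mu_1\ge c\,\mathrm{Leb}$ on $X$, and $\mathrm{span}(\mathcal G_0\cup\mathcal G_1)=\mathcal C^\perp$.

Both allow $\mathcal C$ to have any dimension. The estimator does not need to know whether either holds.

## 3 The algorithm construction

We first compute a rough estimate that lies well inside the set of plausible costs. We then correct it repeatedly with the same data. As in [19], integrals of known functions against $Q$ and Lebesgue measure are taken to be available.

### 3.1 The initial estimate

List the observed pairs as $\eta_j=(x_j,a_j)$, $j=1,\dots,MN$. They lie in $\Gamma$ almost surely, which we assume from now on. Let

$$h:=\max_{x\in X}\min_j\|x-x_j\|,\qquad \epsilon:=\frac{Lh}{1-\alpha}.$$

Partition $X$ into cells $X_j$ according to the nearest $x_j$, breaking ties by index. The linear system

$$\rho_j=\varphi(\eta_j)+\alpha\sum_lQ(X_l|\eta_j)\rho_l \tag{5}$$

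has a unique solution, bounded by $B$. Let $\hat R$ equal $\rho_j$ on $X_j$, and let $\hat\Phi:=\varphi+\alpha q^*\hat R$. Thus $\hat\Phi(\eta_j)=\rho_j$.

For $s>0$, let $A_j(s):=A\cap(a_j+s\mathbb Z^{n_a})$. Every action is within $\sqrt{n_a}\,s$ of this grid. We measure the failure of the observed actions to minimize a function $F$ by the slope

$$v_s(F):=\min\{\sigma\ge0:\ F(x_j,a_j)-F(x_j,b)\le\sigma\|b-a_j\|\ \text{ for all }j\text{ and }b\in A_j(s)\}.$$

Directly from the definition,

$$|v_s(F)-v_s(F')|\le\mathrm{Lip}_a(F-F'),\qquad v_s(H_\theta)=0\ \text{ for }\theta\in\mathcal C. \tag{6}$$

Now form the polytope

$$\mathcal S:=\Big\{\theta:\ |\theta|\le\beta,\quad v_h(\theta^T\hat\Phi)\le L_Q\beta\epsilon,\quad \theta^T\!\int_{\mathbb K}(\hat\Phi-\hat R)\ge1-2\beta\epsilon\,\mathrm{Leb}(\mathbb K)\Big\}. \tag{7}$$

The *Steiner point* $\mathrm{st}(\mathcal S)$ of a nonempty compact convex set is the mean of the maximizer of $u^T\theta$ over the set, with $u$ uniform on the unit sphere. It can therefore be approximated from within $\mathcal S$ by averaging solutions of linear programs. It lies in the relative interior of the set and is continuous in the Hausdorff metric [17, Sec. 1.7]. We take $\theta_0$ to be any point of $\mathcal S$ within distance $h$ of $\mathrm{st}(\mathcal S)$.

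### 3.2 The correction steps

Put $r_k:=2^{-k}h\log(e+1/h)$ and $s_k:=r_k^2$. Given $\theta_k$, take a finite $s_k$-net $\{y_l\}$ of $X$ with nearest-point cells $Y_l$, and a finite $s_k$-net $A'$ of $A$. Solve

$$\max_u\sum_lu_l\quad\text{s.t.}\quad u_l\le\theta_k^T\varphi(y_l,a)+\alpha\sum_mQ(Y_m|y_l,a)u_m\quad\text{for all }l\text{ and }a\in A', \tag{8}$$

and let $U_k$ equal $u_l$ on $Y_l$. This is a standard discretization (cf. [4]). The solution is the value function of a finite decision process, so $u_l=\min_{a\in A'}(\theta_k^T\varphi+\alpha q^*U_k)(y_l,a)$. Comparing with the Bellman equation and using (3) gives $\|U_k-V_{\theta_k}\|_\infty\le\alpha\|U_k-V_{\theta_k}\|_\infty+2L|\theta_k|s_k$, that is,

$$\|U_k-V_{\theta_k}\|_\infty\le 2L|\theta_k|\,r_k^2/(1-\alpha). \tag{9}$$

Any other forward solver with this order of accuracy may be used instead.

Next, define the affine model $F_k(\theta):=\theta_k^T\varphi+\alpha q^*U_k+(\theta-\theta_k)^T\hat\Phi$ of $H_\theta$, and solve the linear program

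$$\theta_{k+1}\in\arg\min\{v_{s_k}(F_k(\theta)):\ |\theta-\theta_k|\le r_k\}. \tag{10}$$

The nonparametric estimate $\hat\Phi$ multiplies only the step $\theta-\theta_k$, so the effect of its error shrinks with the step. Since

$$|\theta_m-\theta_k|\le2r_k\qquad(m\ge k), \tag{11}$$

the iterates always have a limit $\theta_\infty$. We set $r_\infty:=0$.

> **Algorithm 1.**
> **Input:** the data, $Q$, $\varphi$, $\alpha$, and the bounds $\beta$, $L$, $L_Q$.
> 1. Solve (5) and form the polytope (7).
> 2. Compute $\theta_0$ from its Steiner point.
> 3. For $k=0,1,\dots$, solve (8) and then (10).
>
> **Output:** the cost $\theta_k^T\varphi$ and any $\theta_k$-greedy policy.

## 4 Consistency analysis

The index $k$ plays the role of the polynomial degrees in [19]. Below it ranges over $0,1,\dots,\infty$, and the conclusions hold for all admissible choices in Algorithm 1.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and let $\gamma\ge1$. The constants below do not depend on $\gamma$.*

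**(i) Consistency.** *There is a deterministic $\theta^\circ\in\mathcal C$ such that, almost surely,*

$$\lim_{M\to\infty}\ \sup_k\big(|\theta_k-\theta^\circ|+\mathrm{Res}(\theta_k)+\mathrm{Gap}(\theta_k)\big)=0 .$$

*With probability at least $1-Ce^{-cM}$, all iterates satisfy*

$$|\theta_k|\le\beta,\qquad\int\psi_{\theta_k}\ge1,\qquad\mathrm{Res}(\theta_k)+\mathrm{Gap}(\theta_k)\le C\,d(\theta_k). \tag{12}$$

*With probability at least $1-e^{-\gamma}$, $\ \sup_k\mathrm{Res}(\theta_k)\le C\big(r_0+(\log M+\gamma)/M\big)$.*

**(ii) Exact recovery.** *Suppose also that Assumption 2.5 and (S) hold. With probability at least $1-Ce^{-cM}$, we have $d(\theta_k)\le2^{-k}r_0$ for all $k$, and*

$$d(\theta_\infty)=\mathrm{Res}(\theta_\infty)=\mathrm{Gap}(\theta_\infty)=0 .$$

*On this event, $\bar\pi$ minimizes (1) with $\theta_\infty$ in place of $\bar\theta$. Almost surely, the event occurs for all large $M$.*

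**(iii) Switching experts.** *Suppose instead that Assumption 2.5 and (W) hold. With probability at least $1-Ce^{-\gamma}$,*

$$d(\theta_k)\le r_k+C\gamma/M\qquad\text{for all }k.$$

*If $\theta\mapsto\langle V_\theta,\mu_1\rangle$ has a second-order Taylor expansion at $\bar\theta$, then on the same event $\mathrm{Res}(\theta_k)\le C(r_k+\gamma/M)^2$.*

**Remark 4.2.** By Alexandrov's theorem [5, Sec. 6.4], a finite concave function has such an expansion at almost every point. If the cost is identifiable, that is, $\mathcal C=\mathbb R_+\bar\theta$, then (ii) says that $\theta_\infty$ is a positive multiple of $\bar\theta$. By (9), using the computed $U_k$ instead of $V_{\theta_k}$ changes the residual by at most $Cr_k^2$.

The proof rests on four lemmas. They describe the geometry of $\mathcal C$, the initial estimate, the affine model, and the information in the data. Let

$$\Theta:=\Big\{\theta\in\mathcal C:\ |\theta|\le\beta,\ \int\psi_\theta\ge1\Big\},\qquad E:=\mathrm{span}\,\mathcal C .$$

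**Lemma 4.3.** *The set $\Theta$ is compact and convex. Let $\theta^\circ:=\mathrm{st}(\Theta)$. There are $\tau>0$ and a neighbourhood $\mathcal U$ of $\theta^\circ$ in $\mathbb R^{n_\ell}$ such that every $\theta\in\mathcal U$ satisfies the inequalities (12) and can be written as*

$$\theta=\theta^*+\delta,\qquad\theta^*\in\Theta,\quad\theta^*-\tau\bar\theta\in\mathcal C,\quad|\delta|=d(\theta)=\mathrm{dist}(\delta,E). \tag{13}$$

*Under the expansion hypothesis of Theorem 4.1(iii), $\mathrm{Res}\le Cd^2$ on $\mathcal U$.*

*Proof.* Let $\theta,\theta'\in\mathcal C$. The function $\psi_\theta+\psi_{\theta'}$ is nonnegative and vanishes on the graph of $\pi^\circ$. Hence $V_\theta+V_{\theta'}$ solves the Bellman equation for $\theta+\theta'$. It follows that $\mathcal C$ is a closed convex cone on which $V_\theta$ and $\psi_\theta$ are additive in $\theta$. In particular, $\Theta$ is compact and convex.

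For small $u>0$, the point $(1+u)\bar\theta$ satisfies both inequalities defining $\Theta$ strictly. Thus $\Theta$ contains a neighbourhood of this point in $\mathcal C$, and its affine hull is $E$. Consequently $\Theta$ contains a neighbourhood of $\theta^\circ$ in $E$. Rescaling $\theta^\circ$ shows that it satisfies both inequalities strictly, so they also hold nearby. For $\theta$ near $\theta^\circ$, let $\theta^*$ be a nearest point of $E$. Since $|\theta^*-\theta^\circ|\le2|\theta-\theta^\circ|$, we obtain (13) when $\mathcal U$ and $\tau$ are small.

By (3), $\|\psi_\theta-\psi_{\theta^*}\|_\infty\le2B|\delta|$, so $\mathrm{Res}(\theta)\le2NB|\delta|$. Additivity gives $\psi_{\theta^*}\ge\tau\psi_{\bar\theta}$. Therefore every $\theta$-greedy $\pi$ satisfies $\psi_{\bar\theta}(x,\pi(x))\le2B|\delta|/\tau$, and (2) gives $\mathrm{Gap}(\theta)\le C|\delta|$.

Finally, let $G(\theta):=\langle\theta^TR^{\bar\pi}-V_\theta,\mu_1\rangle$. This function is sublinear and Lipschitz, $G(\bar\theta)=0$, and $G\ge\alpha^{N-1}\mathrm{Res}\ge0$ by (2). The expansion hypothesis thus gives $G(\bar\theta+\delta)\le C|\delta|^2$ for all $\delta$. For $\theta'\in\mathcal C$, additivity yields $uG(\theta')=G(\bar\theta+u\theta')=O(u^2)$ as $u\downarrow0$, so $G$ vanishes on $\mathcal C$. Hence

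$$G(\theta)\le G(\theta^*-\tau\bar\theta)+\tau G(\bar\theta+\delta/\tau)\le C|\delta|^2/\tau.\qquad\square$$

Let $h_\Gamma:=\max_{\eta\in\Gamma}\min_j\|\eta-\eta_j\|$, so that $h\le h_\Gamma$. Limits as $h_\Gamma\to0$ are understood uniformly over finite data sets in $\Gamma$.

**Lemma 4.4.** *For every $\theta$,*

$$\theta^T\hat R-V_\theta\ge-|\theta|\epsilon,\qquad\text{and}\qquad\|\theta^T\hat R-V_\theta\|_\infty\le|\theta|\epsilon\ \text{ if }\theta\in\mathcal C. \tag{14}$$

*Moreover, $\Theta\subset\mathcal S$, every $\theta\in\mathcal S$ satisfies $\max_j\psi_\theta(\eta_j)\le Ch$, and $\sup_k|\theta_k-\theta^\circ|\to0$ as $h_\Gamma\to0$.*

*Proof.* Put $f:=\theta^T\hat R-V_\theta$. Then

$$\theta^T\hat\Phi-H_\theta=\alpha q^*f,\qquad\theta^T\rho_j-V_\theta(x_j)=\psi_\theta(\eta_j)+\alpha q^*f(\eta_j). \tag{15}$$

On $X_j$, the function $f$ differs from $\theta^T\rho_j-V_\theta(x_j)$ by at most $L|\theta|h$. Since $\psi_\theta\ge0$, we get $\inf f\ge\alpha\inf f-L|\theta|h$. If $\theta\in\mathcal C$, we also get $\sup f\le\alpha\sup f+L|\theta|h$. This proves (14).

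For $\theta\in\Theta$, (6), (14) and (15) give $v_h(\theta^T\hat\Phi)\le L_Q\beta\epsilon$. The last constraint in (7) follows from $\|\theta^T(\hat\Phi-\hat R)-\psi_\theta\|_\infty\le2\|f\|_\infty$. Hence $\Theta\subset\mathcal S$.

Now let $\theta\in\mathcal S$, and choose $b\in A_j(h)$ within $\sqrt{n_a}\,h$ of a minimizer of $H_\theta(x_j,\cdot)$. Then

$$\theta^T\rho_j\le\theta^T\hat\Phi(x_j,b)+Ch\le V_\theta(x_j)+\alpha\sup f+Ch.$$

Thus $\sup f\le Ch$, and $\|f\|_\infty\le Ch$ by (14). It follows from (15) that $\psi_\theta(\eta_j)\le Ch$ and $\int\psi_\theta\ge1-Ch$. By (3), $\psi_\theta\le Ch_\Gamma$ on $\Gamma$.

As $h_\Gamma\to0$, every cluster point of elements of $\mathcal S$ therefore lies in $\Theta$. So $\mathcal S\to\Theta$ in the Hausdorff metric, and $\mathrm{st}(\mathcal S)\to\theta^\circ$. The last claim follows because $|\theta_k-\mathrm{st}(\mathcal S)|\le h+2r_0$. $\square$

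We will use an elementary interpolation inequality. If $f$ has a $K$-Lipschitz gradient on $A$, and $u>0$ is at most half the shortest side of $A$, then Taylor's formula gives

$$\|\partial_if\|_\infty\le2\|f\|_\infty/u+Ku/2. \tag{16}$$

Hence, for fixed $K$, uniform convergence to zero implies that the Lipschitz constants tend to zero. Applied to $\Phi(x,\cdot)-\Phi(x',\cdot)$, this also shows that $\partial_i\Phi$ is continuous on $\mathbb K$.

**Lemma 4.5.** *Let Assumption 2.5 hold, and put $\Delta_\theta:=\theta^T\Phi-H_\theta$. Then:*

*(a) $\mathrm{Lip}_a(\Delta_{\bar\theta+\delta})=o(|\delta|)$ as $\delta\to0$, and $\mathrm{Lip}_a(\Delta_\theta)=o(d(\theta))$ as $\theta\to\theta^\circ$.*

*(b) $\mathrm{Lip}_a(\hat\Phi-\Phi)\to0$ as $h_\Gamma\to0$.*

*(c) $\bar\pi$ minimizes (1) with any $\theta\in\mathcal C$ in place of $\bar\theta$.*

*Proof.* (a) By (4), $\Delta_\theta=\alpha q^*(\theta^TR^{\pi^\circ}-V_\theta)$. It is nonnegative, sublinear in $\theta$, and zero for $\theta\in\mathcal C$. If $\theta=\theta^*+\delta$ with $\theta^*\in\mathcal C$, the function in parentheses is bounded by $2B|\delta|$. So $\Delta_\theta/|\delta|$ is $2BL_Q$-Lipschitz on $\mathbb K$, and its gradient in $a$ is $2BL_2$-Lipschitz in $a$.

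Assumption 2.5(b) says that $\Delta_{\bar\theta+\delta}/|\delta|\to0$ pointwise. By equicontinuity, the convergence is uniform. For $\theta$ as in (13), sublinearity gives

$$0\le\Delta_\theta\le\Delta_{\theta^*-\tau\bar\theta}+\tau\Delta_{\bar\theta+\delta/\tau}=o(|\delta|)$$

uniformly on $\mathbb K$. Both claims now follow from (16).

(b) Apply (14) and (15) to $\bar\theta+\delta$ and to $\bar\theta$, and subtract. This gives

$$\delta^T(\hat\Phi-\Phi)\ge-\Delta_{\bar\theta+\delta}-(2\beta+|\delta|)\epsilon .$$

Taking $\delta$ to be $\pm\sqrt\epsilon$ times each coordinate vector shows that $\|\hat\Phi-\Phi\|_\infty\to0$. Since $\hat\Phi-\Phi=\alpha q^*(\hat R-R^{\pi^\circ})$, inequality (16) applies with $K=2BL_2$.

(c) For $\mu_1$-almost every $x$, the pair $\eta=(x,\bar\pi(x))$ lies in $\Gamma$ and $\bar\theta^TR^{\bar\pi}(x)=V_{\bar\theta}(x)$. The linear function $\theta^TR^{\bar\pi}(x)=\theta^T\Phi^{\bar\pi}(\eta)$ then majorizes $H_\theta(\eta)$ and touches it at $\bar\theta$. It therefore equals $\theta^T\Phi(\eta)$, which is $V_\theta(x)$ for $\theta\in\mathcal C$. $\square$

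The last lemma shows that one finite data set controls the distance to $\mathcal C$ at all scales above a level $\xi$.

**Lemma 4.6.** *Let Assumption 2.5 and either (S) or (W) hold. There are $h_0,C_1>0$ and a function $\xi\in[0,\infty]$ of the data such that*

$$d(\theta)\le C_1\big(v_s(\theta^T\Phi)+s+\xi\big) \tag{17}$$

*whenever $\theta\in\mathcal U$, $h_\Gamma\le h_0$ and $0<s\le h_0$. Under (S), $\xi=0$. Under (W), $\mathbb P(\xi>u)\le Ce^{-cMu}$ for $0<u\le1$.*

*Proof.* If $E=\mathbb R^{n_\ell}$, then $d=0$ on $\mathcal U$ and we take $\xi=0$. Otherwise, fix a finite symmetric set $\mathcal G$ spanning $E^\perp$. Take it inside $\mathcal G_0$ under (S), and inside $\mathcal G_0\cup\mathcal G_1$ under (W). The seminorm $\max_{g\in\mathcal G}g^T\delta$ has kernel $E$. Hence there is $\sigma>0$ such that every decomposition (13) satisfies $g^T\delta\ge\sigma|\delta|$ for some $g\in\mathcal G$. Since $\mathcal G$ is finite, we may choose the constants for each $g$ separately.

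*Case 1: $g=\pm\partial_i\Phi(\eta)\in\mathcal G_0$.* Take a data point $\eta_j$ within $h_0$ of $\eta$. For small $h_0$, its $i$-th action coordinate is more than $h_0$ from its bounds, and $\|\partial_i\Phi(\eta_j)-\partial_i\Phi(\eta)\|_\infty\le\sigma/2$. Since $\mathcal G_0\perp\mathcal C$, we have $\theta^{*T}\partial_i\Phi(\eta_j)=0$ exactly. Testing with $b=a_j\mp se_i\in A_j(s)$ gives

$$v_s(\theta^T\Phi)\ge\pm\theta^T\partial_i\Phi(\eta_j)-Cs=\pm\delta^T\partial_i\Phi(\eta_j)-Cs\ge\sigma|\delta|/2-Cs .$$

*Case 2: $g=\Phi(x,a)-\Phi(x,b)\in\mathcal G_1$.* Fix $0<\kappa<\min\{\|a-b\|/2,\ \sigma/(16L)\}$. Let $O$ be the intersection of $X$ with a ball about $x$ of radius at most $\kappa$. Put

$$O_a:=\{y\in O:\ \|\bar\pi(y)-a\|\le\kappa,\ (y,\bar\pi(y))\in\Gamma\},$$

and define $O_b$ likewise. These sets are disjoint and have positive Lebesgue measure. Because $A$ is compact and $x$ has no other essential value, we can choose the ball so that they cover $O$ up to a null set.

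Let $\xi_g:=\min\{\mathrm{dist}(x_j,O_b):x_j\in O_a\}$, with $\min\emptyset=\infty$, and let $\xi$ be the largest $\xi_g$, or zero if Case 2 does not occur. Suppose that $\xi_g$ is finite and attained at $j$. By compactness, there is $(y,b')\in\Gamma$ with $\|y-x_j\|\le\xi$ and $\|b'-b\|\le\kappa$. Choose $b''\in A_j(s)$ within $\sqrt{n_a}\,s$ of $b'$. Then $\psi_{\theta^*}(x_j,b'')\le C(\xi+s)$, and for small $h_0$,

$$\begin{aligned}\mathrm{diam}(A)\,v_s(\theta^T\Phi)&\ge\theta^T\big(\Phi(\eta_j)-\Phi(x_j,b'')\big)\\&\ge-\psi_{\theta^*}(x_j,b'')+g^T\delta-L(4\kappa+\sqrt{n_a}\,s)|\delta|\\&\ge\sigma|\delta|/2-C(\xi+s).\end{aligned}$$

This proves (17).

It remains to bound $\xi_g$. By Fubini's theorem, there is $z\ne0$ with $m:=\mathrm{Leb}(O_a\cap(O_b-z))>0$. Let $n:=\lceil\|z\|/u\rceil$. Since $O$ is convex, for almost every $y\in O_a\cap(O_b-z)$ all the points $y+lz/n$, $0\le l\le n$, lie in $O_a\cup O_b$. The first is in $O_a$ and the last is in $O_b$, so one of them lies in $O_a\cap(O_b-z/n)$. Hence

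$$\mathrm{Leb}\big(O_a\cap(O_b-z/n)\big)\ge m/n\ge mu/(\|z\|+1).$$

Each of the $M$ independent initial states falls in this set with probability at least $cu$, and one such state forces $\xi_g\le u$. A union bound over $\mathcal G$ finishes the proof. $\square$

*Proof of Theorem 4.1.* For fixed $u>0$, cover $\Gamma$ by finitely many open balls of radius $u/2$ centred in $\Gamma$. A trajectory visits each ball with positive probability, so

$$\mathbb P(h_\Gamma>u)\le C_ue^{-c_uM}. \tag{18}$$

In particular, $h_\Gamma\to0$ almost surely. Lemmas 4.3 and 4.4 now give the first two claims of (i).

For the third claim, note that all iterates lie in a fixed ball. By Lemma 4.4, (3) and (11), they satisfy $\max_j\psi_{\theta_k}(\eta_j)\le Cr_0$. Take a $1/M$-net of this ball with at most $(CM)^{n_\ell}$ points, and put $p:=(n_\ell\log(CM)+\gamma)/M$. We may assume $p<1$.

For a net point $\theta$, let $Z:=\sum_{t\le N}\psi_\theta(x_t,a_t)$ along one trajectory, and choose $z$ with $\mathbb P(Z>z)\le p\le\mathbb P(Z\ge z)$. Then $\mathrm{Res}(\theta)=\mathbb EZ\le z+Cp$. With probability at least $1-e^{-pM}$, some observed trajectory has $Z\ge z$. Hence, with probability at least $1-e^{-\gamma}$, every net point satisfies $\mathrm{Res}(\theta)\le N\max_j\psi_\theta(\eta_j)+Cp$. By (3), this extends to the whole ball, which completes (i).

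We prove (ii) and (iii) together. Let $\omega:=1/(28C_1)$. By Lemmas 4.4 and 4.5 and by (9), there is a deterministic $h_1\le h_0$ such that $h_\Gamma\le h_1$ implies, for all finite $k$,

$$\begin{gathered}\theta_k\in\mathcal U,\qquad s_k\le\min\{h_0,\omega r_k\},\qquad\mathrm{Lip}\big(q^*(U_k-V_{\theta_k})\big)\le\omega r_k,\\ \mathrm{Lip}_a(\Delta_{\theta_k})\le\omega\,d(\theta_k),\qquad\mathrm{Lip}_a(\hat\Phi-\Phi)\le\omega,\end{gathered}$$

and also $\theta_\infty\in\mathcal U$. Assume $h_\Gamma\le h_1$. We claim that, after decreasing $h_1$ if necessary,

$$d(\theta_k)\le r_k/2+2C_1\xi \tag{19}$$

holds for $k=0$, and holds for $k+1$ whenever $d(\theta_k)\le r_k$.

For $k=0$, write $\theta_0=\theta^*+\delta$ as in (13). By (4), (14) and (15), $\mathrm{Lip}(\theta^{*T}(\hat\Phi-\Phi))\le L_Q\beta\epsilon$. Since $\theta_0\in\mathcal S$, (6) gives

$$v_h(\theta_0^T\Phi)\le2L_Q\beta\epsilon+\omega\,d(\theta_0).$$

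Now (17) with $s=h$ yields $d(\theta_0)\le Ch+2C_1\xi$. As $r_0/h\to\infty$ when $h\to0$, this implies (19).

Next, suppose that $d(\theta_k)\le r_k$. We have

$$F_k(\theta)-\theta^T\Phi=\alpha q^*(U_k-V_{\theta_k})-\Delta_{\theta_k}+(\theta-\theta_k)^T(\hat\Phi-\Phi).$$

Hence $\mathrm{Lip}_a(F_k(\theta)-\theta^T\Phi)\le3\omega r_k$ for every $\theta$ feasible in (10). Some $\theta^*\in\mathcal C$ is feasible, and $v_{s_k}(\theta^{*T}\Phi)=0$. By (6) and the optimality of $\theta_{k+1}$,

$$v_{s_k}(\theta_{k+1}^T\Phi)\le v_{s_k}(F_k(\theta^*))+3\omega r_k\le6\omega r_k .$$

Then (17) gives $d(\theta_{k+1})\le C_1(7\omega r_k+\xi)=r_{k+1}/2+C_1\xi$. This proves the claim.

By induction, $d(\theta_k)\le r_k$ as long as $r_k\ge4C_1\xi$. At the first index with $r_k<4C_1\xi$, if there is one, (19) gives $d(\theta_k)\le4C_1\xi$. By (11), the later iterates move by at most $8C_1\xi$. Consequently,

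$$d(\theta_k)\le r_k+12C_1\xi\qquad\text{for all }k. \tag{20}$$

Under (S), $\xi=0$. Part (ii) then follows from (18), (20), Lemma 4.3, Lemma 4.5(c) and the Borel–Cantelli lemma.

Under (W), first let $\gamma\le cM$ with $c$ small. By (18) and Lemma 4.6, we have $h_\Gamma\le h_1$ and $\xi\le C\gamma/M$ with probability at least $1-Ce^{-\gamma}$. Part (iii) follows from (20) and Lemma 4.3. For $\gamma>cM$ it is immediate, because the iterates are bounded. $\square$

**Remark 4.7.** Randomness enters (ii) only through (18). The algorithm is exact on every finite $h_1$-dense subset of $\Gamma$, however it was collected.

## 5 On the regularity conditions

We now show that the additional hypotheses hold in broad classes of problems.

**Proposition 5.1.** *Assumption 2.5(b) holds for almost every $\bar\theta$. It also holds whenever the states with more than one optimal action form a $Q(\cdot|\eta)$-null set for every $\eta$.*

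*Proof.* A finite concave function is differentiable almost everywhere. It is differentiable at a given point exactly when its symmetric second difference there is $o(|\delta|)$. So, for almost every $\bar\theta$, the quotient $(2H_{\bar\theta}-H_{\bar\theta+\delta}-H_{\bar\theta-\delta})/|\delta|$ tends to zero on a countable dense subset of $\mathbb K$. It is $2L$-Lipschitz by (3), and therefore tends to zero everywhere.

For the second claim, let $\theta=\bar\theta+\delta$ and let $\pi$ be $\theta$-greedy. Since $\pi^\circ$ is $\bar\theta$-greedy, (3) gives

$$0\le\psi_\theta(y,\pi^\circ(y))\le L|\delta|\,\|\pi(y)-\pi^\circ(y)\|.$$

This is $o(|\delta|)$ at every state with a unique optimal action. By (2) and dominated convergence, $\theta^T\Phi^{\pi^\circ}(\eta)-H_\theta(\eta)=o(|\delta|)$. $\square$

**Proposition 5.2.** *Let Assumption 2.5(a) hold.*

*(a) Suppose that each $\psi_{\bar\theta}(x,\cdot)$ has a zero $p(x)$ in the interior of $A$, and that $\psi_{\bar\theta}(x,a)\ge m\|a-p(x)\|^2$ on $\mathbb K$ for some $m>0$. Then Assumption 2.5(b) and (S) hold.*

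*(b) Let $\mathcal O$ be the set of $\theta$ for which $H_\theta(x,\cdot)$ is strongly convex, uniformly in $x$. Then $\mathcal O$ is open, and Assumption 2.5(b) and (S) hold for all $\bar\theta$ in an open dense subset of $\mathcal O$. The control may saturate.*

*(c) Fix the plant, the expert and the true cost $\varphi_1=\bar\theta^T\varphi$, with the uniqueness property of Proposition 5.1. Let the other $n_\ell-1$ features range over the Banach space of Lipschitz functions whose gradients in $a$ are uniformly Lipschitz in $a$. If $\Gamma$ contains $n_\ell-1$ points with an unsaturated control coordinate, then (S) holds for an open dense set of features. If $\mu_1\ge c\,\mathrm{Leb}$ and there are $n_\ell-1$ switching states, the same is true of (W).*

*Proof.* In all three cases, Assumption 2.5(b) follows from Proposition 5.1. For (a) and (b), it remains to show that every $\delta\perp\mathcal G_0$ lies in $E$.

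(a) Here $\Gamma$ is the graph of $p=\pi^\circ$. The gradient of $\delta^T\Phi(x,\cdot)$ vanishes at $p(x)$. Hence, for small $u>0$,

$$(\bar\theta+u\delta)^T\big(\Phi(x,a)-\Phi(x,p(x))\big)\ge(m-Cu|\delta|)\|a-p(x)\|^2\ge0 .$$

Thus $(\bar\theta+u\delta)^TR^p$ solves the Bellman equation, with $p$ greedy. So $\bar\theta+u\delta\in\mathcal C$, and $\delta\in E$.

(b) The gradient in $a$ of $D:=H_{\theta'}-H_\theta$ is $C|\theta'-\theta|$-Lipschitz in $a$. Hence $\mathcal O$ is open and the convexity modulus is locally uniform. The unique minimizers $p_\theta(x)$ therefore satisfy, locally in $\theta$,

$$m\|p_{\theta'}(x)-p_\theta(x)\|^2\le D(x,p_\theta(x))-D(x,p_{\theta'}(x)) \tag{21}$$

for some $m>0$. By (3), they are locally Lipschitz in $\theta$.

The gradient $\Phi_\theta:=\nabla_\theta H_\theta$ exists on $\mathcal O$ and is continuous in $\theta$ by concavity. By equicontinuity in $\eta$ and (16), $\partial_i\Phi_\theta(\eta)$ is jointly continuous. Let $\mathcal G_0(\theta)$ be the set $\mathcal G_0$ for the expert $p_\theta$. Each of its vectors persists and varies continuously under small changes of $\theta$. So $\dim\mathrm{span}\,\mathcal G_0(\theta)$ is lower semicontinuous, bounded and integer-valued, and hence locally constant on an open dense set.

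Let $\bar\theta$ lie in this set. Near $\bar\theta$, the orthogonal projector $P(\theta)$ onto $\mathcal G_0(\theta)^\perp$ is continuous. By Peano's theorem, there is a $C^1$ curve with $\theta(0)=\bar\theta$ and $\dot\theta=P(\theta)\delta$. Fix $x$ and let $p(t):=p_{\theta(t)}(x)$. At a time where $p$ is differentiable, divide (21) by the squared time increment and use the first claim of Lemma 4.5(a) at the base point $\theta(t)$. In the limit,

$$m\|\dot p\|^2\le-\sum_i\dot p_i\;\dot\theta^T\partial_i\Phi_{\theta(t)}(x,p(t)).$$

If coordinate $i$ is saturated, then $\dot p_i=0$. Otherwise, the second factor vanishes by the choice of $P$. Thus the Lipschitz function $p$ is constant. This holds for every $x$, so the curve lies in $\mathcal C$, and $\delta=\dot\theta(0)\in E$.

(c) Take one vector of $\mathcal G_0$, respectively $\mathcal G_1$, at each of the given points, and delete its first component. The policy $\pi^\circ$ is fixed, so the determinant of the resulting square matrix is a continuous multilinear function of the free features. Where it is nonzero, the vectors span $\bar\theta^\perp$. Since they lie in $\mathcal C^\perp\subset\bar\theta^\perp$, the required condition follows. A nonzero continuous multilinear function is nonzero on an open dense set, so it suffices to find one good choice of features.

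In the first case, choose smooth bumps whose relevant derivatives form the identity matrix and whose supremum norms tend to zero. For these components, $\mathrm{Lip}(\Phi_l-\varphi_l)\le L_Q\|\varphi_l\|_\infty/(1-\alpha)\to0$.

In the second case, choose features bounded by one whose relevant differences form the identity matrix, supported over shrinking neighbourhoods of the switching states. These states have two optimal actions and so are $Q(\cdot|\eta)$-null for every $\eta$. Hence $\Phi_l-\varphi_l\to0$ pointwise, by dominated convergence. In both cases the matrix tends to the identity. $\square$

## 6 Analytical examples

The first example separates Algorithm 1 from the program of [19]. The second shows that Theorem 4.1(iii) is sharp. In both, $A=[-1,1]$ and $\mu_1$ is uniform.

### 6.1 A smooth regulator

Let $X=[0,1]^{n_x}$, write $y^{(1)}$ for the first coordinate of $y$, and put $w(y):=2y^{(1)}-1$. Consider

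$$Q(\mathrm dy|x,a)=(1+a\,w(y))\,\mathrm dy,\qquad\varphi=(a^2,a),\qquad\bar\theta=(2,0).$$

Every $V_\theta$ is constant, $\bar\pi=0$, and $\mathcal C=\mathbb R_+(1,0)$. By Proposition 5.2(a), Theorem 4.1(ii) applies.

The empirical program of [19] minimizes $\sum_j\psi(\eta_j)$ over functions $\psi=\theta^T\varphi+\alpha q^*V-V\ge0$ with $\int\psi\ge1$. It imposes large fixed bounds on the norms of $\theta$, $V$ and $\psi$, and on $\mathrm{Lip}(V)$.

**Proposition 6.1.** *For every data set, this program has a minimizer with $d(\theta)\ge c(MN)^{-1/n_x}$ and $\langle\psi,\hat\mu\rangle\ge c(MN)^{-1/n_x}$.*

*Proof.* Let $f:X\to[0,1]$ vanish at the observed states, and set

$$V=-f-\frac{\alpha}{1-\alpha}\int_X f,\qquad\theta=\Big(2,\ \alpha\int_X wf\Big).$$

Substitution gives $\psi=2a^2+f(x)$, so the objective is zero. Moreover, $d(\theta)=\alpha|\int wf|$ and $\langle\psi,\hat\mu\rangle=N\int f$.

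Take $f(y):=\min\{\min_j\|y-x_j\|,\ (y^{(1)}-\tfrac12)_+\}$. This function is $1$-Lipschitz, so the pair is feasible, and $wf\ge0$. For small $c$, the balls of radius $c(MN)^{-1/n_x}$ about the data cover at most half of $\{y^{(1)}\ge3/4\}$. Integrating over the remainder gives both bounds. $\square$

**Remark 6.2.** The sum-of-squares version in [19] replaces the Lipschitz bound by a bound on polynomial coefficients, which is weaker as the degree grows. Take $f=y^{(1)}\big(1-(1-\prod_j(y^{(1)}-x_j^{(1)})^2)^m\big)$ above. The Chebyshev coefficients of $V$ are at most $2/(1-\alpha)$ in absolute value, and $\psi$ has a weighted sum-of-squares certificate by the Markov–Lukács theorem. Yet the residual tends to $N/2$ as $m\to\infty$, for every $M$. Thus [19, Thm. 4.2] should be read with the Lipschitz bound that its proof uses.

### 6.2 A bang-bang controller

Let $X=[0,1]$, let $Q$ be uniform, and let $\varphi=(ax,a)$ and $\bar\theta=2(1,-z)$ with $0<z<1$. The expert switches from $1$ to $-1$ at $x=z$, and $\mathcal C=\mathbb R_+(1,-z)$. For $\lambda(x):=\theta^T(x,1)$, we have $\psi_\theta=a\lambda+|\lambda|$ and $V_\theta=-|\lambda|-\frac\alpha{1-\alpha}\int_0^1|\lambda|$. The integral is smooth in $\theta$ near $\bar\theta$, and $\mathcal G_1=\{\pm2(z,1)\}$. Hence all hypotheses of Theorem 4.1(iii) hold.

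**Proposition 6.3.** *Let $u:=1/(4MN)$, and consider any estimator whose output satisfies $\int\psi_\theta\ge1$. For each of the events $\{d(\theta)\ge u/10\}$ and $\{\mathrm{Res}(\theta)\ge Nu^2/10\}$, there is $z\in\{\frac12,\frac12+u\}$ under which it has probability at least $3/8$.*

*Proof.* The observed states have the same law under both experts. With probability at least $3/4$, none lies in $I:=[\frac12,\frac12+u]$, and then the two data sets coincide.

Let $J:=\int_I|\lambda|$. The affine function $\lambda$ has absolute value at most $J/u$ at the midpoint of $I$, and slope at most $4J/u^2$ in absolute value. Therefore $1\le\int\psi_\theta\le2\|\lambda\|_\infty\le10J/u^2$.

The experts take opposite actions on $I$, so their two residuals sum to at least $2NJ\ge Nu^2/5$. The distances from $\theta$ to their two cones sum to at least $|\lambda(\frac12)|+|\lambda(\frac12+u)|\ge2J/u\ge u/5$. So whenever the data sets coincide, each event occurs for at least one of the two experts. $\square$

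In particular, no estimator achieves the guarantee of Theorem 4.1(ii) throughout the setting of [19]. Indeed, in this family the data laws for a continuum of thresholds overlap locally, while their solution rays are distinct.

## 7 Conclusions

We have shown that the nonparametric error of convex IOC can be removed by a sequence of linear programs that reuse the same demonstrations. Under the assumptions of [19], the resulting cost and its optimal controllers are consistent without identifiability. Under the first-order conditions, the cost is recovered exactly from finitely many samples, or at the optimal rate $1/M$ when switching surfaces carry the information.

These gains have a price. Accuracy $\varepsilon$ requires $O(\log(1/\varepsilon))$ forward solves, which [19] avoids. The observations must be noise-free, and the sample size at which exact recovery begins depends on the instance and may be exponential in $n_x$. Reducing this threshold and treating deterministic dynamics are natural next steps.
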